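# The Optimal Dimension–Regret Law for JEPA-Based World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A JEPA-based world model plans by rolling out a $k$-dimensional latent and comparing it with the embedding of a goal. Cui et al. (2026) bound the regret of this planner by a spectral tail and a sample error that increases with $k$, with a factor $T$ for the horizon. In this paper, we determine the best guarantee that any training method can give for the same planner and regret. For odd $k$, the optimal worst-case regret is exactly $2/(k+1)$ at every horizon, and for even $k$ it lies between $2/(k+2)$ and $2/k$. If the predictor must be Lipschitz and the planning cost must have a margin, accuracy $\varepsilon$ takes dimension $(C/\varepsilon)\log N$, up to a factor $\log(C/\varepsilon)$. Here $N$ is the number of states and $C$ is a concentrability coefficient. With $n$ samples per state–action pair, the minimax regret over doubly stochastic environments is $\min\{1,1/k+\sqrt{T/n}\}$, up to a logarithmic factor. Thus the optimal rate has no trade-off in $k$. Optimal spectral factorizations do not attain it: their regret can be arbitrarily close to $1$ for every $k<N$.

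## 1 Introduction

World models built on Joint Embedding Predictive Architectures (JEPAs) predict future representations instead of future observations (LeCun, 2022; Maes et al., 2026). When the environment is stochastic, one latent vector must stand for a whole distribution over future states. Its distances to the goal embeddings must then rank plans correctly for all goals at once.

Cui et al. (2026) gave a generalization theory for this setting. Their Theorem 4.6 has the form
$$
\text{regret}\ \lesssim\ T\sqrt{\max_a\sum_{i>k}\sigma_i^2(a)+\text{sample error}+\text{const}},\tag{1}
$$
where the $\sigma_i(a)$ are the singular values of an action-conditioned co-occurrence matrix. It is stated for deterministic dynamics, and their Theorem 4.5 treats stochastic dynamics when $T=1$. The bound suggests that planning needs spectral decay, that compression error accumulates with $T$, and that a large $k$ costs samples. An upper bound cannot tell us which of these effects are unavoidable.

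In this paper, we answer this question with matching constructions and lower bounds. We keep their normalized embeddings, planner and regret, and we allow any training method. Our results are the following.

- **Approximation error.** For odd $k$, the optimal regret is exactly $2/(k+1)$. The upper bound holds in every finite environment, for all horizons at once. The lower bound holds for every encoder and predictor.
- **Well-conditioned models.** A Lipschitz predictor and a cost margin raise the dimension needed for accuracy $\varepsilon$ from about $2/\varepsilon$ to about $(C/\varepsilon)\log N$. Both new factors are necessary, and the horizon still does not appear.
- **Sample error.** For doubly stochastic dynamics, the optimal sample error is $\sqrt{T/n}$ up to logarithms, whatever the value of $k$. The proof estimates all action sequences simultaneously, without a polynomial factor in $N$.

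## 2 Related Works

**Theory of JEPA-based world models.** The closest work is Cui et al. (2026). Klindt et al. (2026) prove identifiability for Gaussian-regularized JEPAs and deduce optimal planning for rotation-invariant costs. Kang et al. (2026) construct linear Gaussian systems where isotropic regularization leaves positive regret. These results concern particular objectives. We know of no earlier determination of the regret achievable at a given latent dimension.

**Embedding dimension for retrieval.** Our geometric tools have static precedents. Wang et al. (2026) use cyclic polytopes to retrieve every set of size $s$ in dimension $2s$, and show that this is optimal for inner products. Weller et al. (2025) prove a packing bound under a margin. Bangachev et al. (2026) relate large margins to restricted isometries. Counting low-rank sign patterns goes back to Alon et al. (1985). Retrieval ranks objects for a fixed query. Planning ranks recursively computed latents for a fixed goal, and the underlying distributions need not be sparse.

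**Compression and estimation of Markov dynamics.** Truncating a random walk at a fixed threshold gives an error bound linear in time (Spielman and Teng, 2013). Boyen and Koller (1998) obtain time-uniform bounds under mixing. Our Lipschitz construction uses the summary of Misra and Gries (1982), with the subtraction rule and mass accounting of Agarwal et al. (2013). Our sample analysis borrows the total-variance idea of Azar et al. (2013). That work and Agarwal et al. (2020) concern optimal feedback policies, whereas we need control of every open-loop sequence.

## 3 Mathematical Formulations

This section fixes the setting, which follows Cui et al. (2026). The letter $c$ denotes an absolute constant that may change between statements.

### 3.1 Environments and Models

An environment has a finite state set $\mathcal X$ of size $N\ge2$, a finite action set $\mathcal A$, and transition matrices $P_a$. Distributions are row vectors, and $\delta_x$ is the point mass at $x$. For $u=(a_0,\ldots,a_{T-1})$, write $P_u=P_{a_0}\cdots P_{a_{T-1}}$. The empty sequence gives the identity.

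The environment has *concentrability at most $C$* if
$$
\sum_xP_u(x,y)\le C\qquad\text{for all finite sequences }u\text{ and all }y.
$$
This is a coefficient in the style of Munos (2003), taken with respect to the uniform distribution. Doubly stochastic environments have $C=1$. If every action preserves a positive distribution $w$, one may take $C=\max w/\min w$.

A *$k$-dimensional model* consists of an encoder $f:\mathcal X\to\mathbb S^{k-1}$ and a predictor $g:\mathbb S^{k-1}\times\mathcal A\to\mathbb S^{k-1}$, where $\mathbb S^{k-1}$ is the unit sphere of $\mathbb R^k$.

### 3.2 Action Planning and Evaluation

A *task* is a start $x_0$ and a goal $x_g$. For $u\in\mathcal A^T$ with $T\ge1$, set
$$
\hat z_0=f(x_0),\qquad \hat z_{t+1}=g(\hat z_t,a_t),\qquad \mathcal L_{\rm plan}(u)=\|\hat z_T-f(x_g)\|^2 .
$$
The planner returns a minimizer $\hat u$, breaking ties by a fixed order on $\mathcal A^T$. The value and the regret are
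$$
V(u)=P_u(x_0,x_g),\qquad r(x_0,x_g)=\max_{u\in\mathcal A^T}V(u)-V(\hat u).
$$
The optimal approximation error is
$$
\rho_T(k)=\sup_{\text{environments}}\ \inf_{f,g}\ \max_{x_0,x_g}r(x_0,x_g).
$$
Our upper bounds hold for each task, so they also bound the expected regret under any task distribution.

Numerical planners minimize the cost only approximately, which motivates a stronger requirement.

**Definition 3.1.** A model is *$(\varepsilon,\gamma)$-reliable* if, for all tasks, all $T\ge1$ and all $u,u'\in\mathcal A^T$,
$$
V(u)\ge V(u')+\varepsilon\quad\Longrightarrow\quad\mathcal L_{\rm plan}(u)\le\mathcal L_{\rm plan}(u')-\gamma .
$$

### 3.3 Finite-Sample Setting

A *learner* receives $n$ independent successors of each pair $(x,a)$ and returns a $k$-dimensional model. It may know $C$. Unlike Cui et al., we count samples per state–action pair and do not restrict the model to a given function class.

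## 4 Optimal Error Bounds

We treat the approximation error first, then conditioning, and then sampling. The proofs are in Appendix A.

### 4.1 Approximation Error for Action Planning

**Theorem 4.1 (Upper Bound).** *Let $\tau_k=1/\lfloor(k+1)/2\rfloor$. Every environment has a $k$-dimensional model with a continuous predictor such that, for all tasks, all $T\ge1$ and all $u,u'\in\mathcal A^T$,*
$$
V(u)>V(u')+\tau_k\quad\Longrightarrow\quad\mathcal L_{\rm plan}(u)<\mathcal L_{\rm plan}(u').
$$
*In particular, its regret is at most $\tau_k$ at every horizon.*

**Theorem 4.2 (Lower Bound).** *Fix $k,T\ge1$.*

1. *There is a doubly stochastic environment in which every $k$-dimensional model has regret at least $1/\lceil(k+1)/2\rceil$ on some task.*
2. *There are a doubly stochastic environment with two actions and $600(k+1)(T+1)$ states, and a task distribution, under which every $k$-dimensional model has expected regret at least $1/(1200(k+1))$.*

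Together, the two theorems give
$$
\frac1{\lceil (k+1)/2\rceil}\le\rho_T(k)\le\frac1{\lfloor (k+1)/2\rfloor},
\qquad\text{so}\qquad \rho_T(k)=\frac2{k+1}\ \text{ for odd }k.
$$
Part 2 shows that the order $1/k$ already occurs on average in small environments.

The obstruction is randomness in the dynamics. In a deterministic environment, any injective encoder into the circle, with $g(f(x),a)=f(x^+)$, has zero regret. Yet for permutation dynamics all singular values equal $1$, and the spectral term in (1) is $T\sqrt{N-k}$.

### 4.2 Well-Conditioned Models

The model in Theorem 4.1 stores information in fine digits of the latent, and its margins can be tiny. The next theorem shows that neither the order $1/k$ nor the absence of $T$ depends on this.

**Theorem 4.3 (Lipschitz Upper Bound).** *Let $\varepsilon\in(0,1]$. Every environment with concentrability at most $C$ has an $(\varepsilon,\varepsilon/5)$-reliable model of dimension*
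$$
k\le c\,\frac{C\log N}{\varepsilon}
$$
*in which each $g(\cdot,a)$ is $(cC/\varepsilon^3)$-Lipschitz.*

**Theorem 4.4 (Lipschitz Lower Bound).** *Let $C\ge2$ and $\varepsilon\in(0,1/4]$. There are environments with arbitrarily large $N$ and concentrability at most $C$ in which, for all $\gamma,L>0$, every $(\varepsilon,\gamma)$-reliable model with an $L$-Lipschitz predictor satisfies*
$$
k\ge\frac{C\log N}{100\,\varepsilon\log(1+4L/\gamma)} .
$$

At the margin and Lipschitz constant of Theorem 4.3, the two bounds differ by a factor $O(\log(C/\varepsilon))$. The factor $C$ has a direct meaning. An action may merge about $C$ states into the goal, so the latent must remember states whose probability is only about $\varepsilon/C$.

### 4.3 Finite-Sample Error Bounds for Action Planning

**Theorem 4.5 (Finite-Sample Upper Bound).** *Let $\delta\in(0,1)$ and $\iota=\log(4N^2|\mathcal A|/\delta)$. There is a learner with the following guarantee in every environment with concentrability at most $C$. With probability at least $1-\delta$, for all tasks and all $T\ge1$,*
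$$
r(x_0,x_g)\le\underbrace{\frac1{\lfloor(k+1)/2\rfloor}}_{\text{approximation error}}+\underbrace{c\left(\sqrt{\frac{CT\iota}{n}}+\frac{CT\iota\log(2T)}{n}\right)}_{\text{sample error}}.
$$
*The learner may instead return a model with the dimension and Lipschitz constant of Theorem 4.3. The first term is then $\varepsilon$.*

**Theorem 4.6 (Finite-Sample Lower Bound).** *For every $k,T,n$ and every learner, there are a doubly stochastic environment with two states and two actions, and a task, such that with probability at least $1/4$,*
$$
r(x_0,x_g)\ge\tfrac1{66}\min\{1,\sqrt{T/n}\}.
$$

The sample term in (1) decays no faster than $Tn^{-1/4}$. In Theorem 4.5 it decays as $\sqrt{T/n}$, and Theorem 4.6 shows that both exponents are optimal.

### 4.4 Approximation and Sample Error without a Trade-off

Consider doubly stochastic environments with two actions and $N\ge600(k+1)(T+1)$ states. Define the minimax regret as the infimum of the bounds that some learner guarantees, for all tasks at horizon $T$, with probability $7/8$. Pad the examples of Theorems 4.2(2) and 4.6 with states that never move. Together with Theorem 4.5 and the trivial bound $r\le1$, they show that the minimax regret is
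$$
\min\Big\{1,\ \frac1k+\sqrt{\frac Tn}\Big\}
$$
up to a factor $O(\log N)$. This rate improves until $k\approx\sqrt{n/T}$ and is flat afterwards. A particular training method may still overfit at large $k$, but the planning problem does not force it to.

## 5 An Example for the Spectral Objective

Could the spectral objective itself attain the rate $1/k$? For doubly stochastic dynamics and uniform data, the factorization risk of Cui et al. is $\|P_a-G^\top F\|_{\rm F}^2$. The columns of $F$ and $G$ are $f(x)/\sqrt N$ and $g(f(x),a)/\sqrt N$. Their Theorem 4.3 uses its minimum $\sum_{i>k}\sigma_i^2(a)$ over unconstrained factors, so we drop the normalization in this section.

**Proposition 5.1 (Regret of Optimal Factorizations).** *For every $N\ge2$ and $\lambda\in(0,1)$, there is a doubly stochastic environment with $N$ states and two actions such that the following holds. For every $k<N$, each model that attains this minimum has single-step regret $\lambda$ on some task.*

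*Proof.* Both actions fix the states $3,\ldots,N$. They swap states $1$ and $2$ with probabilities $(1-\lambda)/2$ and $(1+\lambda)/2$, respectively. With $h=(e_1-e_2)/\sqrt2$, both satisfy $P_a^\top P_a=I-(1-\lambda^2)hh^\top$. The minimum is therefore $\|P_a\|_{\rm F}^2-k$. It is attained for both actions when $g(z,a)=z$ and $F$ has orthonormal rows perpendicular to $h$.

For any model, let $\Pi$ project onto the row space of $F$. Then
$$
\|P_a-G^\top F\|_{\rm F}^2\ge\|P_a(I-\Pi)\|_{\rm F}^2=\|P_a\|_{\rm F}^2-\operatorname{rank}\Pi+(1-\lambda^2)\|\Pi h\|^2 .
$$
Optimality forces $\Pi h=0$, that is, $f(1)=f(2)$. From state $1$, the planner then takes the same action for goals $1$ and $2$. It loses $\lambda$ on one of them. ∎

No sharper analysis of these factorizations can therefore yield the rate of Theorem 4.1.

## 6 Conclusion

For latent rollouts scored by Euclidean distance, the best possible guarantee is $(2+o(1))/k$ at every horizon. Conditioning costs a factor of about $C\log N$ in dimension, and for doubly stochastic dynamics sampling adds about $\sqrt{T/n}$ to the regret. Our upper bounds are existence results, and we do not claim that the learner is computationally efficient. Finding a practical pretraining loss that attains these rates remains open.

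## A Appendix

### A.1 Published Results Used

Besides the inequalities of Chernoff, Hoeffding and Pinsker, we use the following.

- **Van Kampen–Flores** (affine case; see Matoušek, 2003). Among any $2m+1$ labelled points of $\mathbb R^{2m-2}$, there are two disjoint nonempty subfamilies, each of size at most $m$, whose convex hulls meet.
- **Warren (1968).** If $m\ge\ell$, then $m$ real polynomials of degree at most $2$ in $\ell$ variables realize at most $(8em/\ell)^\ell$ sign vectors in $\{\pm1\}^m$.
- **Restricted isometries** (Baraniuk et al., 2008). For $t\ge1$ and $N\ge2$, there is a $d\times N$ matrix $\Phi$ with unit columns and $d\le ct\log N$ such that $\frac12\|v\|\le\|\Phi v\|\le\frac32\|v\|$ for all $t$-sparse $v$.
- **Tietze and Kirszbraun.** A continuous map from a closed subset of a metric space to $\mathbb R^d$ extends continuously to the whole space. An $L$-Lipschitz map from a subset of a Euclidean space to $\mathbb R^d$ has an $L$-Lipschitz extension to the whole space.

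### A.2 Proofs for Section 4.1

**Proof of Theorem 4.1.** The statement is vacuous for $k\le2$. For $k\ge3$, put $s=\lfloor(k-1)/2\rfloor$, so that $\tau:=\tau_k=1/(s+1)$. Choose distinct angles $\theta_x\in[0,2\pi)$ and set
$$
f(x)=(1,\cos\theta_x,\sin\theta_x,\ldots,\cos s\theta_x,\sin s\theta_x)/\sqrt{s+1},
$$
with a zero appended if $k$ is even.

*Labels.* For a distribution $p$, let $\ell_p(y)$ be the number of integers $j\ge1$ with $j\tau<p(y)$. If $\ell_p\ne0$, then $\tau\sum_y\ell_p(y)<1$. Hence $\ell_p$ lies in the finite set
$$
\mathcal K=\Big\{\ell\in\mathbb Z_{\ge0}^{\mathcal X}:\sum_y\ell(y)\le s\Big\}.
$$
Moreover,
$$
p(y)>p'(y)+\tau\quad\Longrightarrow\quad\ell_p(y)\ge\ell_{p'}(y)+1.\tag{2}
$$

*Realizing a label.* We adapt the polynomial proof that cyclic polytopes are neighborly. Fix $\ell\in\mathcal K$ with support $S$, so that $|S|\le s$. Take a trigonometric polynomial $\phi$ of degree at most $s$ with $\phi(\theta_y)=\ell(y)$ on $S$. For all sufficiently large $\lambda$, the polynomial
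$$
\phi(\theta)-\lambda\prod_{y\in S}\big(1-\cos(\theta-\theta_y)\big)
$$
equals $\ell(y)$ at $\theta_y$ for $y\in S$, and is nonpositive at every other $\theta_y$. It has degree at most $s$, so its value at $\theta_y$ is $z^\top f(y)$, where $z$ is its rescaled coefficient vector.

The norm of $z$ is continuous in $\lambda$ and tends to infinity. Since $\mathcal K$ is finite, we can make this norm equal to one number $R$ for all labels. Consequently
$$
U_\ell=\Big\{z\in\mathbb S^{k-1}:\ |Rz^\top f(y)-\ell(y)|<\tfrac12\text{ on }S,\quad Rz^\top f(y)<\tfrac12\text{ off }S\Big\}
$$
is nonempty and open. For $z\in U_\ell$ and $z'\in U_{\ell'}$,
$$
\ell(y)\ge\ell'(y)+1\quad\Longrightarrow\quad z^\top f(y)>z'^\top f(y).\tag{3}
$$
In particular, the sets $U_\ell$ are disjoint.

*The predictor.* We use a Cantor-set encoding, as in Siegelmann and Sontag (1995). Let $\mathcal A^*$ be the countable set of finite action sequences, and let $\Omega=\mathcal K^{\mathcal A^*}$. As a countable product of finite sets, $\Omega$ is compact and embeds in an interval. Embed each clopen piece $\{\omega:\omega_\emptyset=\ell\}$ in an arc of $U_\ell\setminus f(\mathcal X)$. This gives an embedding $E:\Omega\to\mathbb S^{k-1}\setminus f(\mathcal X)$.

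Define continuous shifts by $(J_a\omega)_v=\omega_{av}$. Let $\omega^x_v$ be the label of $\delta_xP_v$, and put
$$
g(f(x),a)=E(J_a\omega^x),\qquad g(E(\omega),a)=E(J_a\omega).
$$
Each $g(\cdot,a)$ is continuous on a compact set. Its values lie in the sphere minus a point, which is homeomorphic to $\mathbb R^{k-1}$. Tietze's theorem therefore extends it to the sphere.

The rollout of $u$ from $x_0$ ends in $U_\ell$, where $\ell$ is the label of $\delta_{x_0}P_u$. Since $\mathcal L_{\rm plan}=2-2\hat z_T^\top f(x_g)$, the theorem follows from (2) and (3). ∎

**Proof of Theorem 4.2.** We first take $T=1$. The arguments treat the goal embeddings $f(y)$ and the terminal latents $z_{x,a}$ as arbitrary unit vectors.

*Part 1.* Let $m=\lceil(k+1)/2\rceil$, and take a set $Y$ of $4m+1$ goals. Add one start $x$ for each ordered pair $(S_1,S_2)$ of disjoint nonempty subsets of $Y$ of size at most $m$. For $i=1,2$, add an action $(x,i)$ with $P(x,y)=P(y,x)=1/m$ for $y\in S_i$ and all remaining mass on the diagonal. These matrices are symmetric, hence doubly stochastic. From $x$, a goal $y\in S_i$ has value $1/m$ under $(x,i)$ and value $0$ under every other action.

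Fix a model, and choose $v$ with $v^\top f(y)\ne0$ for all $y\in Y$. After possibly negating $v$, at least $2m+1$ goals have $v^\top f(y)>0$. Their rescaled embeddings $f(y)/v^\top f(y)$ lie in an affine space of dimension $k-1\le2m-2$. By van Kampen–Flores, two disjoint sets $S_1,S_2$ of at most $m$ such goals have intersecting convex hulls.

Let $x$ be the corresponding start, and put $w=z_{x,(x,1)}-z_{x,(x,2)}$. Suppose the planner is correct on all of $S_1\cup S_2$. Then $w^\top f(y)\ge0$ on $S_1$ and $w^\top f(y)\le0$ on $S_2$. Because ties are broken in a fixed order, one of these two families of inequalities is strict. Evaluating $w$ at a common point of the hulls gives a contradiction.

*Part 2.* Let $d=k+1$ and $N_0=600d$. The states are pairs $(i,b)\in[N_0/2]\times\{\pm1\}$, and the actions are $a=\pm1$. Draw independent uniform signs $\xi_{ij}$ and set
$$
P_a\big((i,b),(j,b')\big)=(1+abb'\xi_{ij})/N_0 .
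$$
Both matrices are doubly stochastic. On each task, the action $bb'\xi_{ij}$ has value $2/N_0$ and the other action has value $0$.

A model's preferences between the two actions are the signs of the matrix with entries $(z_{x,+}-z_{x,-})^\top f(y)+\nu$. Here $\nu$ is a small nonzero constant that implements the tie-breaking. This matrix has rank at most $d$, so its entries are quadratic polynomials in $2N_0d$ variables. By Warren's theorem, the number of preference patterns is at most
$$
(4eN_0/d)^{2N_0d}=\exp\big(N_0^2\log(2400e)/300\big)<\exp(N_0^2/32).
$$

For a fixed pattern, the fraction of wrong preferences is an average of $N_0^2/4$ independent $[0,1]$-valued variables of mean $1/2$, one for each $(i,j)$. By Hoeffding's inequality, it is at most $1/4$ with probability at most $\exp(-N_0^2/32)$. So for some choice of signs, every model is wrong on more than a quarter of the tasks. Under uniform tasks, its expected regret is at least $1/(2N_0)$.

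*General $T$.* Attach a counter $t\in\{0,\ldots,T\}$ to either environment, and distinguish one action $a^\circ$. This action adds $1$ to the counter modulo $T+1$. Every other action swaps the counter values $T-1$ and $T$ and fixes the rest. The original state moves by $P_a$ when the counter goes from $T-1$ to $T$, and otherwise stays fixed. The new matrices are doubly stochastic.

To go from $(x,0)$ to $(y,T)$ in $T$ steps, the counter must increase at every step. Thus $(a^\circ,\ldots,a^\circ,a)$ has value $P_a(x,y)$, and all other sequences have value $0$. Both arguments now apply to these tasks, with $z_{x,a}$ the terminal latent of that sequence. ∎

### A.3 Proofs for Section 4.2

Let $\Sigma_s$ be the set of nonnegative $s$-sparse vectors of total mass at most $1$. For $p\ge0$, let $\theta(p)$ be its $(s+1)$-th largest entry, or $0$ if $N\le s$. Define the Misra–Gries reduction $\mathsf S(p)=(p-\theta(p))_+$, taken coordinatewise.

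**Lemma A.1.** *Suppose the concentrability is at most $C$. Let $q_0=\delta_x$ and $q_{t+1}=\mathsf S(q_tP_{a_t})$. Then $q_t\in\Sigma_s$, and for every $T$ and $y$,*
$$
0\le P_u(x,y)-q_T(y)\le C/(s+1).
$$

*Proof.* Put $\theta_t=\theta(q_tP_{a_t})$ and $d_t=q_tP_{a_t}-q_{t+1}$. At most $s$ entries exceed $\theta_t$, so $q_{t+1}\in\Sigma_s$. The entries of $d_t$ lie in $[0,\theta_t]$ and sum to at least $(s+1)\theta_t$. The total mass removed is at most $1$, so $\sum_t\theta_t\le1/(s+1)$. Finally,
$$
\delta_xP_u-q_T=\sum_{t<T}d_tP_{a_{t+1}}\cdots P_{a_{T-1}},
$$
and each entry of the $t$-th summand lies in $[0,C\theta_t]$. ∎

The next lemma is a Lipschitz version of the dual certificates of Candès and Tao (2005).

**Lemma A.2.** *Let $\Phi$ be a restricted isometry of order $37s$ as in A.1, with columns $\Phi_y$. Let $b=s^{-1/2}$ and $\eta>0$. There is a map $h:\Sigma_s\to\mathbb R^d$ with $\|h\|\le4$ and Lipschitz constant at most $24\eta^{-2}(1+2b/\eta)$ such that*
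$$
\begin{aligned}
h(q)^\top\Phi_y&\le b+q(y)+\eta&&\text{for all }y,\\
h(q)^\top\Phi_y&\ge b+q(y)-\eta&&\text{whenever }q(y)\ge\eta .
\end{aligned}
$$

*Proof.* Define the box
$$
I(q)=\prod_y\big[\,q(y)-b+2b\min\{1,q(y)/\eta\},\ \ q(y)+b\,\big].
$$

*Feasibility.* We show that $\Phi^\top z\in I(q)$ for some $z$ with $\|z\|\le4$. Let $S$ be the support of $q$, and let $v\in\mathbb R^N$. Following Candès et al. (2006), split $S^c$ into blocks $S_1,S_2,\ldots$ of size $36s$, the last possibly shorter, in order of decreasing $|v(y)|$. Then $\sum_{j\ge2}\|v_{S_j}\|\le b\|v_{S^c}\|_1/6$, so
$$
\tfrac12\|v_S\|\le\|\Phi v_{S\cup S_1}\|\le\|\Phi v\|+\tfrac b4\|v_{S^c}\|_1.\tag{4}
$$
Let $J\subseteq I(q)$ consist of the vectors that equal $b+q$ on $S$ and lie in $[-b,b]$ elsewhere. Since $\|(b+q)_S\|\le2$, inequality (4) gives
$$
\min_{w\in J}w^\top v\le2\|v_S\|-b\|v_{S^c}\|_1\le4\|\Phi v\| .
$$
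Hence no hyperplane strictly separates the compact convex sets $J$ and $\{\Phi^\top z:\|z\|\le4\}$, and they intersect.

*Selection.* Put $\Lambda=16/\eta^2$, and let $h(q)$ be the unique minimizer of
$$
\|z\|^2+\Lambda\operatorname{dist}(\Phi^\top z,I(q))^2 .
$$
The minimum is at most $16$. Thus $\|h(q)\|\le4$ and the distance is at most $\eta$, which gives the two inequalities.

*Lipschitz bound.* Let $R_q(w)=w-\operatorname{proj}_{I(q)}w$, which is a monotone map. Write $h=h(q)$, $h'=h(q')$, $w=\Phi^\top h$ and $w'=\Phi^\top h'$. Stationarity gives $h=-\Lambda\Phi R_q(w)$, and likewise for $h'$. Therefore
$$
\|h-h'\|^2=-\Lambda\langle w-w',R_q(w)-R_{q'}(w')\rangle\le-\Lambda\langle h-h',\Phi\xi\rangle,
$$
where $\xi=R_q(w')-R_{q'}(w')$. A projection onto an interval moves no more than the endpoints do, so $|\xi(y)|\le(1+2b/\eta)|q(y)-q'(y)|$. In particular $\xi$ is $2s$-sparse, and $\|h-h'\|\le\frac32\Lambda\|\xi\|$. ∎

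**Proof of Theorem 4.3.** Take $s=\lceil4C/\varepsilon\rceil$ and $\eta=\varepsilon/8$, with $\Phi$ and $h$ from Lemma A.2. Let $k=2d+1$, which is $O(C\varepsilon^{-1}\log N)$. Let $B\subset\mathbb R^{2d}$ be the closed ball of radius $\sqrt{17}/5$. The map $\operatorname{lift}(w)=(w,\sqrt{1-\|w\|^2})$ is $2$-Lipschitz on $B$. Set
$$
f(y)=(\Phi_y,0,0),\qquad E(q)=\tfrac15\big(h(q),\Phi q\big),\qquad Z(q)=\operatorname{lift}(E(q)),
$$
where $\Phi q=\sum_yq(y)\Phi_y$. Since $\|\Phi q\|\le1$, we have $E(q)\in B$. Define
$$
G_a(Z(q))=E(\mathsf S(qP_a)),\qquad G_a(f(x))=E(\mathsf S(\delta_xP_a)).
$$

Four facts show that $G_a$ is well defined and Lipschitz.

- The restricted isometry gives $\|q-q'\|\le10\|Z(q)-Z(q')\|$.
- The operator norm of $P_a$ is at most $\sqrt C$, because its row sums are $1$ and its column sums are at most $C$.
- The map $\mathsf S$ is $(1+\sqrt{2s})$-Lipschitz, because $\theta$ is $1$-Lipschitz and two outputs differ in at most $2s$ coordinates.
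- Each $f(x)$ is at distance at least $1/2$ from every other $f(x')$, by the restricted isometry, and from every $Z(q)$, by the last coordinate.

With Lemma A.2, the Lipschitz constant of $G_a$ is
$$
O\big(\sqrt{Cs}\,\eta^{-2}(1+b/\eta)\big)=O(C/\varepsilon^3).
$$
To obtain $g(\cdot,a)$, extend $G_a$ by Kirszbraun's theorem, project onto $B$, and lift.

The rollout of $u$ ends at $Z(q_u)$, where $q_u$ is the vector $q_T$ of Lemma A.1. Suppose that $V(u)\ge V(u')+\varepsilon$ for the goal $y$. Then $q_u(y)\ge V(u)-\varepsilon/4\ge\eta$ and $q_{u'}(y)\le V(u')$. By Lemma A.2,
$$
(h(q_u)-h(q_{u'}))^\top\Phi_y\ge\varepsilon-\varepsilon/4-2\eta=\varepsilon/2 .
$$
Since $\mathcal L_{\rm plan}(u)=2-\frac25h(q_u)^\top\Phi_y$, the cost of $u$ is smaller by at least $\varepsilon/5$. ∎

**Proof of Theorem 4.4.** Put $j=\lfloor C/2\rfloor$ and $M=\lfloor j/\varepsilon\rfloor$. Then $M\ge4j$ and $M\ge C/(8\varepsilon)$. Take any integer $Q\ge\max\{M,16\}$. The states are $Y=[M]\times[Q]$ and one further state $o$, so $N=MQ+1$. There are two kinds of actions.

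- For $S\subset Y$ with $|S|=M$, *write $S$* sends $o$ uniformly into $S$ and every other state uniformly into $Y$.
- For $B\subset Y$ with $|B|=j$, *read $B$* sends $B$ to $o$ and every other state uniformly into $Y$.

Consider nonnegative vectors of total mass $N$ that are at most $2$ on $Y$ and at most $2j$ at $o$. The all-ones vector is one of them. After a write, $o$ has mass $0$ and each state of $Y$ has mass at most $N/(MQ)+2j/M\le2$. After a read, $o$ has mass at most $2j$ and each state of $Y$ has mass at most $N/(MQ)\le2$. So all actions preserve this set of vectors, and the concentrability is at most $2j\le C$.

Identify words in $[Q]^M$ with their graphs in $Y$. At most $2^MQ^{M/2}$ words lie within Hamming distance $M/2$ of a given word. Greedy selection therefore gives at least $(Q/4)^{M/2}$ sets $S$ with $|S\setminus S'|\ge M/2$ for all distinct pairs.

For such a pair, choose $B\subseteq S\setminus S'$ of size $j$, and take $x_0=x_g=o$. The sequence (write $S$, read $B$) has value $j/M\ge\varepsilon$. The sequence (write $S'$, read $B$) has value $0$. By reliability, their terminal latents are at least $\gamma/2$ apart. Hence the unit vectors $g(f(o),\text{write }S)$ are pairwise at least $\gamma/(2L)$ apart. Comparing volumes gives
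$$
(Q/4)^{M/2}\le(1+4L/\gamma)^k .
$$
Finally, $\log(Q/4)\ge\frac12\log Q\ge\frac16\log N$ and $M/2\ge C/(16\varepsilon)$. ∎

### A.4 Proofs for Section 4.3

Call a distribution $\tilde p$ *$\beta$-close* to $p$ if
$$
\big|\sqrt{\tilde p(B)}-\sqrt{p(B)}\big|\le\sqrt{\beta|H|}\qquad\text{for all }H\subseteq\mathcal X\text{ and }B\in\{H,H^c\}.
$$
This implies
$$
|\tilde p(B)-p(B)|\le2\sqrt{\beta|H|\,p(B)}+\beta|H|.\tag{5}
$$
The next two lemmas are deterministic, so they need no union bound over action sequences.

**Lemma A.3.** *Let $\tilde p$ be $\beta$-close to $p$. Let $v\ge0$ satisfy $\sum_yv(y)\le C$, and let $\mu\ge0$. Then*
$$
\Big|\sum_y(\tilde p-p)(y)v(y)\Big|\le14\sqrt{C\beta D}+7C\beta,\qquad D=\sum_yp(y)\big(\sqrt{v(y)}-\sqrt\mu\big)^2 .
$$

*Proof.* Put $H=\{v\ge\mu/4\}$, so that $\mu|H|\le4C$. Put $d=|\sqrt v-\sqrt\mu|$. Write $v-\mu=h-\mu\mathbf 1_{H^c}$, where $h=v-\mu$ on $H$ and $h=v$ off $H$.

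On $H$ we have $\sqrt\mu\le2\sqrt v$. Off $H$ we have $\sqrt v\le\sqrt\mu/2\le d$. In both cases $|h|\le3d\sqrt v$ and $|h|\le3v$. By (5) for singletons and Cauchy–Schwarz,
$$
\sum_y|\tilde p-p|\,|h|\le6\sqrt\beta\sum_y\sqrt p\,d\sqrt v+3C\beta\le6\sqrt{C\beta D}+3C\beta .
$$
Since $\mu\le4d^2$ off $H$, we have $\mu\,p(H^c)\le4D$. So (5) also gives
$$
\mu\,|\tilde p(H^c)-p(H^c)|\le8\sqrt{C\beta D}+4C\beta .
$$
Add the two bounds and use $\sum_y(\tilde p-p)(y)=0$. ∎

**Lemma A.4 (Uniform Simulation).** *Suppose $\tilde P$ has concentrability at most $C$, and each row of each $\tilde P_a$ is $\beta$-close to the corresponding row of $P_a$. Put $\zeta=C\beta T$. For all tasks and all $u\in\mathcal A^T$,*
$$
|\tilde P_u(x_0,x_g)-P_u(x_0,x_g)|\le56\sqrt\zeta+413\,\zeta\log(2T).
$$

*Proof.* Let $v_t(x)=(\tilde P_{a_t}\cdots\tilde P_{a_{T-1}})(x,x_g)$. Then $0\le v_t\le1$ and $\sum_xv_t(x)\le C$. Run the true chain $X_0=x_0,X_1,\ldots,X_T$ under $u$, and put $Y_t=v_t(X_t)$. We have $Y_0=\tilde P_u(x_0,x_g)$ and $\mathbb EY_T=P_u(x_0,x_g)$. Define
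$$
e_t=\mathbb E[Y_t-Y_{t-1}\mid X_{t-1}],\qquad\Delta=\sum_{t=1}^T\mathbb E|e_t|,\qquad W=\sum_{t=1}^T\mathbb E\big(\sqrt{Y_t}-\sqrt{Y_{t-1}}\big)^2 .
$$
It suffices to bound $\Delta$. Conditionally on $X_{t-1}$, apply Lemma A.3 with $v=v_t$ and $\mu=Y_{t-1}$. Summing over $t$ and using Cauchy–Schwarz gives
$$
\Delta\le14\sqrt{\zeta W}+7\zeta.\tag{6}
$$

To bound $W$, put $Z_t=Y_t+1/T$ and $\psi(z)=z\log z-z$. On $[1/T,2]$ we have $-1\le\psi\le0$ and $|\psi'|\le\ell:=\log(2T)$. The inequality $\log x\le x-1$, applied at $x=\sqrt{z/z'}$, gives
$$
\psi(z')-\psi(z)-\psi'(z)(z'-z)\ge(\sqrt{z'}-\sqrt z)^2 .
$$
Summing along the chain and taking expectations yields
$$
\sum_t\mathbb E\big(\sqrt{Z_t}-\sqrt{Z_{t-1}}\big)^2\le1+\ell\Delta .
$$
Since $0\le\sqrt{Z_t}-\sqrt{Y_t}\le T^{-1/2}$, it follows that $W\le4+2\ell\Delta$. Substituting into (6),
$$
\Delta\le28\sqrt\zeta+14\sqrt{2\zeta\ell\Delta}+7\zeta\le28\sqrt\zeta+\Delta/2+196\zeta\ell+7\zeta .
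$$
Rearrange and use $\ell\ge\log2$. ∎

**Proof of Theorem 4.5.** Let $p$ be a true row and $\hat p$ its empirical version. For nonempty $H$, Chernoff's bound for the binary relative entropy gives
$$
\Pr\big[n\,\mathrm{kl}(\hat p(H)\,\|\,p(H))>|H|\iota\big]\le2e^{-|H|\iota}.
$$
Summed over $H$, the right-hand side is $2((1+e^{-\iota})^N-1)\le4Ne^{-\iota}=\delta/(N|\mathcal A|)$. Relative entropy is at least the sum of squared differences of square roots. So with probability at least $1-\delta$, every true row is $(\iota/n)$-close to its empirical row.

The learner picks any environment $\tilde P$ with concentrability at most $C$ whose rows are $(\iota/n)$-close to the empirical rows. If there is none, it returns an arbitrary model. On the event above, the true environment is a candidate. By the triangle inequality, the rows of $\tilde P$ are then $(4\iota/n)$-close to those of $P$.

The learner returns the model of Theorem 4.1 or Theorem 4.3 for $\tilde P$. Its regret in $\tilde P$ is at most $\tau_k$ or $\varepsilon$, respectively. Passing to $P$ adds at most twice the bound of Lemma A.4 with $\beta=4\iota/n$. ∎

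**Proof of Theorem 4.6.** Let $\lambda=\frac16\min\{1,\sqrt{T/n}\}$. In environment $\theta\in\{\pm1\}$, action $a\in\{\pm1\}$ swaps the two states with probability $p_a=(1-a\theta\lambda)/(4T)$. For $x_g=x_0$,
$$
V(u)=\tfrac12+\tfrac12\prod_t(1-2p_{a_t}).
$$
Each factor is at least $1-1/T$, so any $T-1$ of them have product at least $1/e$. Replacing one action $-\theta$ by $\theta$ therefore raises $V$ by at least $\lambda/(2eT)$. A plan that uses $-\theta$ at least half the time has regret at least $\lambda/(4e)$. Every plan does so for at least one value of $\theta$.

The data consist of $4n$ independent Bernoulli variables. For each, the two possible means differ by $\lambda/(2T)$ and both satisfy $p(1-p)\ge1/(16T)$. Bounding relative entropy by the $\chi^2$ divergence, the two data laws have relative entropy at most $16n\lambda^2/T<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence for some $\theta$, with probability at least $1/4$, the regret is at least
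$$
\lambda/(4e)\ge\tfrac1{66}\min\{1,\sqrt{T/n}\}.\qquad∎
$$
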